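\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\detR}{\det\nolimits_{\mathbb{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Nonlinear Shannon limit of filtered fiber links with dispersionless spans and weak Lorentzian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a continuous-time optical link made of dispersionless Kerr spans, band-limiting filters and lumped amplifiers whose noise has a Lorentzian spectrum. Let $P$ be the launch power and $\kappa$ the in-band noise power, both measured by the nonlinear phase they produce in one span. For any fixed number $K\ge2$ of spans we prove that the capacity per unit time and bandwidth is $\ln[1+\min(P,1)/\kappa]+o(\ln(1/\kappa))$ as $\kappa\to0$. The error is uniform in $P\le\infty$ and in the length of the periodic frame, and all input waveforms are allowed. The link therefore has a true nonlinear Shannon limit, equal to $\ln(1/\kappa)$ to leading order. Pinsker's formula attains it with a Gaussian input, provided that the correlators are formed after back-propagation. For a single span the limit is twice as large.
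\end{abstract}

\maketitle

\textit{Introduction.} On a linear channel with Gaussian noise, any rate can be reached by spending enough power \cite{Shannon}. In an optical fiber the Kerr effect makes the distortion grow with the signal, and the standard capacity estimates pass through a maximum known as the nonlinear Shannon limit \cite{Splett,Mitra,Tang}. Back-propagation removes the deterministic part of the distortion and raises this maximum. What remains is the mixing of signal and noise, which in a dispersionless fiber becomes important at a nonlinear phase of about one radian \cite{GM,Ellis}. All these estimates are, however, lower bounds, and most are versions of Pinsker's formula \cite{Pinsker}, which uses only pair correlators. They leave open whether a better signal of much higher power could carry much more information \cite{Agrell,SF}.

Turitsyn, Derevyanko, Yurkevich and Turitsyn \cite{TDYT} asked whether Pinsker's formula reflects the true capacity at high power. For one time sample of a fiber with zero average dispersion they showed that it can fail badly: the formula tends to zero, while the capacity grows at least as $\frac12\ln P$. The per-sample channel is now well understood \cite{YK,Terekhov}. It does not describe a band-limited system, because the Kerr effect broadens the spectrum.

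Less is known about upper bounds beyond one sample. The linear bound $\ln(1+\mathrm{SNR})$ holds for sampled lossless models \cite{KYK}. Yousefi \cite{Yousefi} studied a split-step model with a fixed number of samples as $P\to\infty$, found that only the total energy keeps gaining information, and argued from this that the capacity saturates. With finer steps the growth $\frac12\ln P$ returns \cite{SY}. The work closest to ours is that of Kramer \cite{Kramer}. For a dispersionless waveform channel with idealized distributed noise and a noisy band-limited receiver, he bounded the received power and deduced growth of at most $\frac12\ln P$. We know of no earlier work that determines a finite limit for a continuous-time multi-span link by matching upper and lower bounds.

In this Letter we do so, to leading order in weak noise, for a link in which dispersion is neglected where the nonlinearity acts, as in \cite{Tang,TDYT}. We measure time in units of the inverse filter bandwidth $1/W$ and power in units of $1/(\gamma L_{\rm eff})$. A span then acts pointwise as
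\[
f(u)=u\,e^{i|u|^2}.
\]
Signals are periodic with an odd period $n\ge3$, and $\|\cdot\|$ is the $L^2$ norm over one period. Put $e_\omega=n^{-1/2}e^{i\omega t}$ for $\omega\in(2\pi/n)\mathbb{Z}$. The pass band is the $n$-dimensional space $\cE$ spanned by the $e_\omega$ with $|\omega|<\pi$, and $\Pi$ is the orthogonal projection on it. The link is
\begin{equation}
u_0=x+w_0,\qquad u_k=A_k\Pi f(u_{k-1})+w_k,\qquad k=1,\dots,K. \label{link}
\end{equation}
Here $A_k$ multiplies $e_\omega$ by a fixed function $A_k(\omega)$ that has bounded variation on $[-\pi,\pi]$ and is bounded away from zero. It accounts for gain, filter shape and lumped dispersion. The amplifier noises $w_k$ are independent of $x$ and are independent copies of
\begin{equation}
w=\sum_\omega\Big(\frac{\kappa}{1+\omega^2/b^2}\Big)^{1/2}\xi_\omega e_\omega , \label{noise}
\end{equation}
where the $\xi_\omega$ are independent circular Gaussians of unit variance and $b>0$ is the half-width of the amplifier line. In physical units $\kappa=\gamma L_{\rm eff}N_0W$. The receiver observes the whole waveform $u_K$. The capacity in nats per second and hertz is
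\[
\cC_n(P)=\frac1n\sup\big\{I(x;u_K):\ \E\|x\|^2\le nP\big\}.
\]
The input is any random element of $L^2$, and $P=\infty$ means that it is not constrained at all. We write $\ell=\ln(1/\kappa)$.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $K$, $b$ and $A_1,\dots,A_K$ in the link (\ref{link}), (\ref{noise}). For every $\eps>0$ there is $\kappa_0>0$ such that the following holds for all $\kappa\le\kappa_0$ and all odd $n\ge3$.}

\emph{(i) If $K\ge2$, then for every $P\in(0,\infty]$}
\begin{equation}
\Big|\,\cC_n(P)-\ln\Big(1+\frac{\min(P,1)}{\kappa}\Big)\Big|\le\eps\ell . \label{main}
\end{equation}

\emph{(ii) If $K=1$, then $|\cC_n(\infty)-2\ell|\le\eps\ell$.}
\medskip

In the proof we fix $\eps<1/10$, take $\kappa$ small depending on $\eps$, and set
\[
\Lambda=\kappa^{-\eps},\qquad D=\lceil2/\eps\rceil .
\]
Positive constants $c,C$ may depend on the link and on $\eps$, but not on $n$, $\kappa$ or the input. We write $X\lesssim Y$ if $X\le C\Lambda^pY$ with an absolute exponent $p$. The constant in $O(\eps\ell n)$ is also absolute, and such a term absorbs any $Cn$. It suffices to prove the theorem with errors $O(\eps\ell)$.

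\medskip
\textit{Calculation of the output power.} We first show that one span with its filter limits the power of any signal:
\begin{equation}
\E\|\Pi f(x+w)\|^2\le Cn/\kappa\qquad\text{for all }x\in L^2,\ \kappa\le1 . \label{limiter}
\end{equation}
As in \cite{Kramer}, we use the two-time correlator. The covariance of $w$ is
\[
R(\tau)=\frac{\kappa b}{2}\,\frac{\cosh b(n/2-|\tau|)}{\sinh(bn/2)},\qquad|\tau|\le n .
\]
Hence $0<R(\tau)\le R(0)\le C\kappa$ and
\begin{equation}
c\kappa|\tau|\le R(0)-R(\tau)\le C\kappa|\tau|\qquad(|\tau|\le1). \label{cov}
\end{equation}
Let $u=x+w$ and $\tau=|t-t'|\le1$. Given $w(t')$, the variable $u(t)$ is circular Gaussian with mean $z=x(t)+w(t')R(\tau)/R(0)$ and variance $\sigma^2\in[c\kappa\tau,C]$. The conditional mean of $f(u(t))$ is the Gaussian integral
\[
\frac{z}{(1-i\sigma^2)^2}\exp\frac{i|z|^2}{1-i\sigma^2},
\]
whose modulus is at most $|z|e^{-c\kappa\tau|z|^2}$. By symmetry assume that $a=|x(t)|\ge|x(t')|$. If $|w(t')|\le a/2$, then $a/2\le|z|\le3a/2$ and $|u(t')|\le3a/2$. Otherwise $|z|$ and $|u(t')|$ are at most $3|w(t')|$. Therefore
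\[
\big|\E f(u(t))\overline{f(u(t'))}\big|\le3a^2e^{-c\kappa\tau a^2}+C\kappa .
\]
The integral of the right side over $|t'-t|\le1$ is at most $C/\kappa$, whatever the value of $a$. The Fourier transform of the unit rectangle has modulus at least $2/\pi$ on the pass band, so
\[
\|\Pi g\|^2\le\frac{\pi^2}{4}\iint(1-|t-t'|)_+\,g(t)\overline{g(t')}\,dt\,dt' .
\]
Taking $g=f(u)$ proves (\ref{limiter}).

Let $v=A_1\Pi f(u_0)$ be the signal that leaves the first filter. By (\ref{limiter}) and $|f(u)|=|u|$, we have $\E\|v\|^2\le Cn\min(P+\kappa,1/\kappa)$. Shannon's formula for the channel $v\mapsto v+w_1$ gives
\begin{equation}
\cC_n(P)\le\ln(1+P/\kappa)+C,\qquad\cC_n(\infty)\le2\ell+C . \label{crude}
\end{equation}
These are the upper bounds in (i) for $P\le1$ and in (ii). The main task will be to replace $2\ell$ by $\ell$ when $K\ge2$.

\medskip
\textit{Pinsker estimate of the capacity.} Let $x$ be white circular Gaussian in $\cE$ with power $P'=\min(P,\kappa^\eps)$. Define the truncated span $\tilde f(z)=z\exp[i\min(|z|^2,1/6)]$. The map $\tilde f(z)-z$ has Lipschitz constant at most $1/2$, so $\Pi\tilde f$ is a bijection of $\cE$ with a $2$-Lipschitz inverse. The noiseless link $y_0=x$, $y_k=A_k\Pi\tilde f(y_{k-1})$ thus has a $C$-Lipschitz inverse on $\cE$. Let $\hat x$ be this inverse applied to $\Pi u_K$. It is the back-propagated output.

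By Stechkin's theorem \cite{EG}, a Fourier multiplier on a circle is bounded on $L^p$, $1<p<\infty$, by $C_p$ times the sum of its supremum and its total variation. So $A_k\Pi$ is bounded on $L^p$ uniformly in $n$. With $p=2/\eps$ we get $\E\int|u_k|^p\,dt\le Cn\kappa^{\eps p/2}=Cn\kappa$. Since $|f(z)-\tilde f(z)|^2\le C|z|^p$, it follows that $\E\|f(u_k)-\tilde f(u_k)\|^2\le Cn\kappa$. Induction on $k$ gives $\E\|u_k-y_k\|^2\le Cn\kappa$, and hence $\E\|\hat x-x\|^2\le Cn\kappa$.

Let $\Sigma$ be the error covariance of the best linear estimate of $x$ from $\hat x$, so that $\tr\Sigma\le Cn\kappa$. Pinsker's formula for this pair gives
\[
I(x;u_K)\ge n\ln P'-\ln\det\Sigma\ge n\ln(P'/\kappa)-Cn .
\]
As $P'\ge\kappa^\eps\min(P,1)$ and $I\ge0$, this proves the lower bound in (\ref{main}).

\medskip
\textit{Direct upper estimate of the Shannon capacity.} Let $K\ge2$. We must show that $I(x;u_K)\le n\ell+O(\eps\ell n)$ for every input. The idea is as follows. A strong signal can enlarge the set of outputs of the second span, but it also amplifies the noise entering that span. We shall measure both effects by the same determinant, which then cancels from the mutual information.

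For a square-integrable random $Y\in\cE$, let $H(Y)$ be the Shannon entropy of the samples $Y(0),\dots,Y(n-1)$, with real and imaginary parts rounded down to integers. These samples are orthonormal coordinates on $\cE$. Let $G$ be an independent standard circular Gaussian in $\cE$, and let $h$ denote differential entropy. For real $\lambda$,
\begin{equation}
\begin{aligned}
H(Y\pm Y')&\le H(Y)+H(Y')+Cn, & H(\lambda Y)&\le H(Y)+2n\ln_+|\lambda|+Cn,\\
|h(Y+G)-H(Y)|&\le Cn, & H(Y)&\le n\ln(1+\E\|Y\|^2/n)+Cn .
\end{aligned}\label{rules}
\end{equation}
The first two rules follow by counting the possible roundings of each coordinate. For the third, write $[Y]$ for the rounded vector. Then
\[
h(Y+G)=H([Y])-H([Y]\,|\,Y+G)+h(Y+G\,|\,[Y]),
\]
and the last two terms are each at most $Cn$ in modulus. The fourth rule follows from the third and the Gaussian maximum-entropy bound. All four also hold conditionally.

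From now on $w=w_1$, $u=v+w$ and $F=\Pi f(u)$. We use only that $v\in\cE$ is independent of $w$ and that $\E\|v\|^2\le Cn/\kappa$. The out-of-band part of $u_2$ is independent noise, and $A_2^{-1}\Pi w_2$ has covariance at least $c\kappa$. Data processing and (\ref{rules}) give
\begin{equation}
I(x;u_K)\le I(v;F+\sqrt{c\kappa}\,G)\le H(F/\sqrt\kappa)-H(F/\sqrt\kappa\,|\,v)+Cn . \label{dp}
\end{equation}

We first discard the times at which $v$ is exceptionally large. Divide the period into cells $\Delta_j=[j,j+1]$. For $\psi\in\cE$, the inequalities $\sup_{\Delta_j}|\psi|^2\le\int_{\Delta_j}(|\psi|^2+2|\psi\psi'|)$ and $\|\psi'\|\le\pi\|\psi\|$ imply
\begin{equation}
\sum_j\sup_{\Delta_j}|\psi^{(r)}|^2\le8\pi^{2r}\|\psi\|^2 . \label{PP}
\end{equation}
Put $\mu_j(\psi)=\max_{0\le r\le D+1}\sup_{\Delta_j}|\psi^{(r)}|^2$, so that $\sum_j\mu_j(\psi)\le C\|\psi\|^2$. Call a cell \emph{loud} if $\mu_j(v)>\Lambda/\kappa$. The mean number of loud cells is at most $Cn/\Lambda$. Let $U$ be the union of the other cells, and write
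\[
F=F_0+F_1,\qquad F_0=\Pi\big(1_Uf(u)\big).
\]

We claim that $H(F_1/\sqrt\kappa)\le Cn$. Consider the subspace of those $\psi\in\cE$ that vanish to order $r=\lceil\ell\rceil$ at the left end of every loud cell. By Taylor's formula and (\ref{PP}), they satisfy
\[
\int_{U^c}|\psi|^2\le8(\pi^r/r!)^2\|\psi\|^2\le\kappa^2\|\psi\|^2 .
\]
The component of $F_1/\sqrt\kappa$ in this subspace has norm at most $\sqrt\kappa\,\|u\|$, so its entropy is at most $Cn$. The set of loud cells also has entropy at most $n$. Given this set, the other component lies in a known subspace of some dimension $d$ and has some mean squared norm $\sigma^2$. Its conditional entropy is at most $d\ln(1+\sigma^2/d)+Cn$. This function is increasing and jointly concave in $(d,\sigma^2)$, while $\E d\le C\ell n/\Lambda$ and $\E\sigma^2\le Cn/\kappa^2$. Its mean is therefore at most $C\ell^2n/\Lambda+Cn\le Cn$, which proves the claim. Now (\ref{rules}) and (\ref{dp}) give
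\begin{equation}
I(x;u_K)\le n\ell+H(F_0)-H(F_0/\sqrt\kappa\,|\,v)+Cn . \label{split}
\end{equation}

The response of the span to a perturbation $\eta$ is the real-linear map
\begin{equation}
f'(u)\eta=e^{i|u|^2}\big[\eta+2iu\re(\bar u\eta)\big]. \label{deriv}
\end{equation}
The norm associated with the noise (\ref{noise}) is $\|\eta\|_*^2=\|\eta\|^2+\|\eta'\|^2/b^2$. On $\cE$, regarded as a real space of dimension $2n$, define the random quadratic form
\begin{equation}
Q(\psi)=\sup_{\eta\ne0}\frac{\big(\re\int_U\bar\psi\,f'(u)\eta\,dt\big)^2}{\|\eta\|_*^2},\qquad\text{and let}\qquad\Gamma=\tfrac12\,\E\ln\detR(1+Q). \label{Q}
\end{equation}
Thus $Q(\psi)$ is the noise gain in the output direction $\psi$. We shall prove
\begin{align}
H(F_0/\sqrt\kappa\,|\,v)&\ge\Gamma-O(\eps\ell n), \label{lower}\\
H(F_0)&\le\Gamma+O(\eps\ell n). \label{upper}
\end{align}
Together with (\ref{split}), these two bounds complete the proof of (i).

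\medskip
\textit{Conditional entropy of the output.} We need a lower bound on entropy that remains valid beyond the linear approximation. The following one is in the spirit of the dimension-free inequalities for polynomials in \cite{CW}.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $\Phi:\mathbb{R}^L\to\mathbb{R}^m$ be a polynomial map of degree at most $D$ whose derivative $\Phi'$ has rank $m$ everywhere. If $g$ is a standard Gaussian vector, then}
\[
h(\Phi(g))\ge\tfrac12\,\E\ln\det\big(\Phi'(g)\Phi'(g)^{T}\big)-3mD .
\]

\noindent\emph{Proof.} Let $\tilde g$ be an independent copy of $g$. Then $g_\alpha=g\cos\alpha+\tilde g\sin\alpha$ is standard Gaussian for every $\alpha$. Let the columns of $\Theta=\Theta(g)$ be an orthonormal basis of the row space of $\Phi'(g)$. The vector $\xi=\Theta^T\tilde g$ is standard Gaussian in $\mathbb{R}^m$ and is independent of the pair $(g,\tilde g-\Theta\xi)$.

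Given this pair, $\Phi(g_\alpha)$ is a polynomial in $\xi$ with Jacobian determinant $p(\alpha)\sin^m\alpha$, where $p(\alpha)=\det(\Phi'(g_\alpha)\Theta)$. By B\'ezout's theorem a point has at most $D^m$ nondegenerate preimages. Conditioning reduces entropy and $h(\xi)>0$, so the change-of-variables formula gives
\[
h(\Phi(g))\ge m\ln|\sin\alpha|+\E\ln|p(\alpha)|-m\ln D .
\]
We average over $\alpha\in[0,2\pi]$. The mean of $\ln|\sin\alpha|$ is $-\ln2$. The function $p$ is a trigonometric polynomial of degree at most $m(D-1)$. Factoring it and applying Jensen's formula, as in \cite{Mahler}, shows that the mean of $\ln|p|$ is at least $\ln|p(0)|-2m(D-1)\ln2$. Finally, $p(0)^2=\det(\Phi'(g)\Phi'(g)^T)$. $\square$
\medskip

To prove (\ref{lower}), write $w=\sqrt{\kappa/2}\sum_ig_i\eta_i$. The $g_i$ are real standard Gaussians, and the $\eta_i$ are the functions $e_\omega$ and $ie_\omega$, normalized in $\|\cdot\|_*$. Put $\delta=\Lambda^{-2}$. For $i\le L$ split $g_i=\sqrt{1-\delta^2}\,g_i'+\delta g_i''$ with independent standard $g_i',g_i''$, and let
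\[
\zeta=\delta\sqrt{\kappa/2}\sum_{i\le L}g_i''\eta_i,\qquad\tilde u=u-\zeta .
\]
Then $g''$ is independent of $(v,\tilde u)$.

Let $T$ be the Taylor polynomial of $f$ of degree $D$ at $\tilde u(t)$, evaluated at the increment $\zeta(t)$. Let $T'$ be its derivative with respect to this increment. We have $|f^{(r)}(z)|\le C_r(1+|z|)^{r+1}$. Given $v$ and $t\in U$, each moment norm of $\tilde u(t)$ is at most $C\sqrt{\Lambda/\kappa}$, and each moment norm of $\zeta(t)$ is at most $C\delta\sqrt\kappa$. Hence, on $U$,
\begin{equation}
\E\big[\,|f(u)-T|^2+|f'(u)-T'|^2\,\big|\,v\big]\le C(\Lambda/\kappa)^{D+2}(\delta^2\kappa)^D\le\kappa^2 . \label{taylor}
\end{equation}
With $F_T=\Pi(1_UT)$, the rules (\ref{rules}) give
\[
H(F_0/\sqrt\kappa\,|\,v)\ge h(F_T/\sqrt\kappa+G\,|\,v,\tilde u)-Cn .
\]

Define $Q_L$, $Q_T$ and $Q_R$ as in (\ref{Q}), with $\eta$ restricted to the real span of $\eta_1,\dots,\eta_L$ and with the maps $f'(u)$, $T'$ and $f'(u)-T'$, respectively. Given $(v,\tilde u)$, the vector $F_T/\sqrt\kappa+G$ is a polynomial in the standard Gaussian $(g'',\sqrt2\,G)$. For this polynomial $\Phi'\Phi'^T=(1+\delta^2Q_T)/2$. Lemma 1 with $m=2n$ bounds the last entropy from below by $\frac12\E\ln\detR(1+\delta^2Q_T)-Cn$.

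Since $Q_L\le2Q_T+2Q_R$,
\[
\ln\detR(1+Q_L)\le\ln\detR(1+\delta^2Q_T)+2n\ln(2/\delta^2)+2\tr Q_R .
\]
Also $Q_R(\psi)\le\int_U|\psi|^2|f'(u)-T'|^2$, so $\E\tr Q_R\le2n\kappa^2$ by (\ref{taylor}). No constant depends on $L$, and $Q_L$ increases to $Q$ as $L\to\infty$. Monotone convergence proves (\ref{lower}).

\medskip
\textit{Signal and noise gain on short intervals.} The bound (\ref{upper}) must hold for every waveform. When the intensity varies, the light that passes the filter comes mainly from short windows around its stationary points. The transmitter can encode information in the positions of these windows. We therefore have to show that the noise gain outweighs the information in both their amplitudes and their positions.

Call a cell \emph{calm} if, for all $t,t'$ in it,
\begin{equation}
|w(t)|\le\Lambda\sqrt\kappa,\qquad|w(t)-w(t')|\le\Lambda\sqrt\kappa\,(|t-t'|+\kappa)^{1/2}. \label{calm}
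\end{equation}
By (\ref{cov}) and Kolmogorov's continuity theorem, the H\"older norm of $w/\sqrt\kappa$ of exponent $(1-\eps)/2$ on a cell has bounded moments of all orders. The cell is calm if this norm is at most $\Lambda^{1/2}$, so it fails to be calm with probability at most $\kappa^4$. By the Cauchy--Schwarz inequality, the cells of $U$ that are not calm contribute to $F_0$ a vector of mean squared norm at most $n$.

Divide each calm cell of $U$ into equal dyadic intervals $J_0$ of length between $\Lambda^{-7}/2$ and $\Lambda^{-7}$. On $J_0$ let $q$ be the Taylor polynomial of $v$ of degree $D$. Then
\[
|v-q|\le\kappa^{10},\qquad|q|+|q'|\le C\sqrt{\Lambda/\kappa}.
\]
The difference $z=u-q$ obeys (\ref{calm}) with an extra factor $2$. Write
\[
f(u)=u\,e^{i\theta}e^{i\varphi},\qquad\varphi=|q|^2,\qquad\theta=2\re(\bar qz)+|z|^2 .
\]
The bounds on $q$ and $z$ show that $\theta$ varies by at most $C\Lambda^{-2}$ on $J_0$.

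For an interval $J\subset J_0$ put $a=\sup_J|q|$ and $\Omega=\sup_J|\varphi'|$. Both $a^2$ and $\Omega$ are at most $C\Lambda/\kappa$. Call $J_0$ \emph{flat} if $\Omega|J_0|\le\Lambda$. Otherwise bisect it repeatedly, and stop at an interval $J$ (possibly $J_0$ itself) as soon as
\[
\Omega|J|\le\Lambda\qquad\text{or}\qquad\inf_J|\varphi'|\ge\Omega/2 .
\]
Call the resulting intervals \emph{steep}.

The supremum of the polynomial $|\varphi'|$ on an interval is at most $C$ times its supremum on either half. Hence every steep interval satisfies
\begin{equation}
\Omega|J|\ge c\Lambda,\qquad\Omega\ge1,\qquad|J|\ge c\kappa . \label{steep}
\end{equation}
If $J$ is farther than $4D|J|$ from all complex zeros of $\varphi'$, then $\ln|\varphi'|$ varies by at most $1/2$ on $J$, and the bisection stops. So at most $C$ subintervals of $J_0$ are split in each of at most $C\ell$ generations. The number of flat and steep intervals in a cell is therefore $\lesssim1$.

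Set $V_J=a^2$ for flat $J$ and $V_J=a^2/\Omega$ for steep $J$. For any bounded function $\psi$ on $J$, define $Q_J(\psi)$ as in (\ref{Q}), with $\eta$ supported in $J$. Functions supported in different intervals are orthogonal for $\|\cdot\|_*$, so
\begin{equation}
\sum_JQ_J\le Q . \label{add}
\end{equation}

\noindent\textbf{Lemma 2.} \emph{Let $p$ be a complex polynomial of degree at most $D$ with $\sup_J|p|=1$. Then}
\begin{align*}
J\text{ steep:}&\qquad\Big|\int_J\bar p\,f(u)\Big|\lesssim1+V_J|J|,&V_J^2|J|&\lesssim1+Q_J(p);\\
J\text{ flat:}&\qquad\Big|\int_J\bar p\,f(u)\Big|\lesssim1+V_J^{1/2},&V_J^2&\lesssim1+Q_J(p)+Q_J(ip).
\end{align*}

\noindent\emph{Proof.} We use three facts about polynomials of bounded degree on $J$. After rescaling $J$ to unit length, all norms on them are equivalent. Differentiation increases the supremum by a factor of at most $C/|J|$. The supremum of a product is at least $c$ times the product of the suprema.

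Consider first the integral. It is at most $(a+1)|J|$. This settles the flat case and the steep case with $a|J|\le1$. Let $J$ be steep with $a|J|>1$, so that $a/\Omega\le V_J|J|$. If $\Omega|J|\le\Lambda$, then $a|J|\le\Lambda a/\Omega$, and the same bound suffices.

In the remaining case $\Omega/2\le|\varphi'|\le\Omega$ on $J$. Taking $y=\varphi(t)$ as the variable, we obtain $\int B(y)e^{iy}dy$ over a range of length at most $\Omega|J|$, where $B=\bar p\,ue^{i\theta}/\varphi'$. A shift by $\pi$ reverses the sign of $e^{iy}$, so
\[
\Big|\int B(y)e^{iy}dy\Big|\le\pi\sup|B|+\tfrac12\,\Omega|J|\sup|B(y+\pi)-B(y)| .
\]
Here $\sup|B|\le Ca/\Omega$. The shift moves $t$ by some $\tau\le2\pi/\Omega$. It changes $p/\varphi'$ by at most $C\tau/(\Omega|J|)$. By (\ref{calm}), and since $a\sqrt\kappa\lesssim1$ and $\kappa\lesssim1/\Omega$, it changes $ue^{i\theta}$ by an amount
\[
\lesssim a\tau/|J|+a^2\sqrt\kappa\,(\tau+\kappa)^{1/2}\lesssim a^2/\Omega .
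\]
Thus $|B(y+\pi)-B(y)|\lesssim a^2/\Omega^2$, and the integral is $\lesssim V_J|J|$.

Now consider the gain. If $a<\Lambda^2$, then $V_J\lesssim1$ and there is nothing to prove. Otherwise let $\theta_0$ be a value of $\theta$ on $J$. Let $\chi$ be the quadratic polynomial that vanishes at the ends of $J$ and has maximum $1$. On $J$ put
\[
Z=ie^{i\theta_0}\bar p\,q|q|^2,\qquad r=\re(Ze^{i\varphi}),\qquad\eta=a^{-4}\chi\,r\,q,
\]
and let $\eta=0$ elsewhere. Substitution in (\ref{deriv}) gives
\begin{equation}
\re\int_J\bar p\,f'(u)\eta\ \ge\ 2a^{-4}\int_J\chi r^2-Ca^2|J|\Lambda^{-2}. \label{pair}
\end{equation}
The polynomial $Z$ satisfies $\int_J\chi|Z|^2\ge ca^6|J|$, and $2r^2=|Z|^2+\re(Z^2e^{2i\varphi})$. Moreover $|\eta|\le1$ and $|\eta'|\le C(\Omega+1/|J|)$.

Suppose that $J$ is steep. Van der Corput's lemma for a real polynomial phase of degree at most $2D$ (\cite{SW}, Proposition 2.1, rescaled to $J$) states that
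\[
\Big|\int_J\beta e^{2i\varphi}\Big|\le C|J|\,(\Omega|J|)^{-1/(2D)}\sup_J\big(|\beta|+|J||\beta'|\big)
\]
for every $C^1$ function $\beta$. Take $\beta=\chi Z^2$. By (\ref{steep}), the oscillating part of $\int\chi r^2$ is negligible for small $\kappa$. So the right side of (\ref{pair}) is at least $ca^2|J|$, while $\|\eta\|_*^2\le C\Omega^2|J|$. Hence $Q_J(p)\ge cV_J^2|J|$.

Suppose that $J$ is flat. Replacing $p$ by $ip$ replaces $r$ by the imaginary part of $Ze^{i\varphi}$. For one of the two choices, $\int\chi r^2\ge\frac12\int\chi|Z|^2$, and the right side of (\ref{pair}) is again at least $ca^2|J|$. Since now $1/|J|\lesssim1$ and $\|\eta\|_*\lesssim1$, the last inequality follows. $\square$
\medskip

On a steep interval the gain $V_J^2|J|$ exceeds the squared amplitude $(V_J|J|)^2$ by the factor $1/|J|$. This is exactly the number of possible positions of the interval in its cell.

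\medskip
\textit{Entropy of the output.} The intervals are far more numerous than the $n$ dimensions of $\cE$, so we cannot afford to describe all of them. The next lemma shows that about $n$ of them are enough. Its greedy removal step is taken from work on subset selection for matrices \cite{subset}.

\medskip
\noindent\textbf{Lemma 3.} \emph{Let $N\ge1$. Consider a fixed finite family of vectors $y\in\mathbb{C}^n$ with costs $0\le c_y\le c_{\max}$ and $\sum_ye^{-c_y}\le Nn$. Let $\cA$ be a random subfamily of at most $Nn$ vectors that contains the standard basis. Let $Y=\sum_{y\in\cA}\alpha_yy$ with random coefficients $|\alpha_y|\le1$. Then}
\[
H(Y)\le\E\ln\det\Big(\sum_{y\in\cA}e^{c_y}yy^*\Big)+\eps nc_{\max}+6n\ln N+Cn .
\]

\noindent\emph{Proof.} For a spanning set $S\subset\cA$ put $B_S=\sum_Syy^*$, $c(S)=\sum_Sc_y$ and $\rho(S)=\tr[(1+YY^*)B_S^{-1}]$. Initially $\rho(\cA)\le n+\sum|\alpha_y|^2\le2Nn$. By the Sherman--Morrison formula, removing $y$ from $S$ increases $\rho$ by
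\[
\frac{y^*B_S^{-1}(1+YY^*)B_S^{-1}y}{1-y^*B_S^{-1}y},
\]
provided that the denominator is positive. The numerators and denominators are nonnegative, and their sums over $S$ are $\rho(S)$ and $|S|-n$. So if $|S|>n$, some removal multiplies $\rho$ by at most $1+1/(|S|-n)$. Remove vectors in this way until $|S|\le n+\lfloor\eps n\rfloor$. The product telescopes, and the final set satisfies $\rho(S)\le2N^2n/\eps$.

We describe first $S$ and then $Y$. We have
\[
\sum_{|S|\le2n}e^{-c(S)}\le N^{2n}\prod_y(1+e^{-c_y}/N)\le N^{2n}e^n ,
\]
so Gibbs' inequality bounds the entropy of $S$ by $\E c(S)+2n\ln N+n$. Both $Y^*B_S^{-1}Y$ and $\tr B_S^{-1}$ are at most $CN^2n$. The first bound and the maximum-entropy property of the Gaussian give
\[
h(Y+G\,|\,S)\le\E\ln\det(1+B_S)+n\ln(CN^2).
\]
The second gives $\det(1+B_S)\le(CN^2)^n\det B_S$. Therefore
\[
H(Y)\le\E\big[c(S)+\ln\det B_S\big]+6n\ln N+Cn .
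\]
By the Cauchy--Binet formula, some $n$-element set $S'\subset S$ has $\det B_S\le4^n\det B_{S'}$. The same formula gives $e^{c(S')}\det B_{S'}\le\det\sum_{\cA}e^{c_y}yy^*$. Finally, $c(S)-c(S')\le\eps nc_{\max}$. $\square$
\medskip

We apply the lemma to pulses. Let $s_t\in\cE$ be the periodic sinc pulse centered at $t$, so that $\int\bar\psi s_t=\overline{\psi(t)}$ for $\psi\in\cE$. The pulses $s_0,\dots,s_{n-1}$ form the standard basis. In each dyadic interval $J$ take $D+1$ equally spaced nodes $t_{J,i}$, including its ends, and put $|\psi|_J^2=\sum_i|\psi(t_{J,i})|^2$.

Let $J\subset\Delta_j$ be flat or steep, and let $p$ be the polynomial of degree at most $D$ that interpolates $\psi\in\cE$ at the nodes. Then $\sup_J|p|^2$ is comparable to $|\psi|_J^2$, and
\begin{equation}
\sup_J|\psi-p|^2\le\kappa^{20}\mu_j(\psi),\qquad\sum_J|\psi|_J^2\lesssim\sum_j\mu_j(\psi)\lesssim\|\psi\|^2 . \label{interp}
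\end{equation}
Since $|f'(u)|\lesssim1/\kappa$ on $J$, we have $Q_J(p)\le2Q_J(\psi)+\mu_j(\psi)$. Summing the gain bounds of Lemma 2 with the help of (\ref{add}), we find
\begin{align}
\sum_{\rm steep}V_J^2|J|\,|\psi|_J^2&\lesssim\|\psi\|^2+Q(\psi), \label{gs}\\
\sum_{\rm flat}V_J^2\,|\psi|_J^2&\lesssim\|\psi\|^2+Q(\psi)+Q(i\psi). \label{gf}
\end{align}

Next replace $\psi$ by $p$ in $\int_J\bar\psi f(u)$. The result is $\sum_i\beta_{J,i}\overline{\psi(t_{J,i})}$, where $\beta_{J,i}$ is the integral of $f(u)$ against a Lagrange basis polynomial and is bounded by Lemma 2. Call $J$ \emph{active} if it is steep with $V_J|J|\ge1$ or flat with $V_J\ge1$. For the other intervals $|\beta_{J,i}|\lesssim1$. By (\ref{interp}) and the Cauchy--Schwarz inequality, the inactive intervals and all interpolation errors together contribute $\lesssim\sqrt n\,\|\psi\|$ to $\int\bar\psi F_0$. Recalling the bound for the cells that are not calm, we obtain
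\[
F_0=Y+Y',\qquad Y=\sum_{J\ \rm active}\ \sum_i\beta_{J,i}\,s_{t_{J,i}},\qquad\E\|Y'\|^2\lesssim n .
\]
In particular, $H(F_0)\le H(Y)+O(\eps\ell n)$ by (\ref{rules}).

For active $J$ let $\lambda_J$ be the least power of two that is at least $\max(1,\max_i|\beta_{J,i}|)$. Then $\lambda_J\le1/\kappa$. Lemma 2 gives $\lambda_J\lesssim V_J|J|$ for steep $J$ and $\lambda_J\lesssim V_J^{1/2}$ for flat $J$.

The fixed family in Lemma 3 consists of the standard basis, at cost $0$, and of the vectors $\lambda s_{t_{J,i}}$, labeled by $(\lambda,J,i)$, at cost $\ln(1/|J|)$. Here $J$ runs over all dyadic subintervals of cells with $|J|\ge\kappa^2$, and $\lambda$ over the powers of two in $[1,1/\kappa]$. Then $c_{\max}\le2\ell$ and $\sum e^{-c_y}\le C\ell^2n$. Let $\cA$ consist of the basis and the vectors $\lambda_Js_{t_{J,i}}$ with $J$ active. We can take $N\lesssim1$.

Introduce the Hermitian forms
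\[
M(\psi)=\|\psi\|^2+\sum_{\rm steep}V_J^2|J|\,|\psi|_J^2,\qquad M_r(\psi)=\sum_{\rm flat}V_J^r\,|\psi|_J^2\quad(r=0,1,2).
\]
The bounds on $\lambda_J$ show that $\sum_{\cA}e^{c_y}yy^*\lesssim M+M_1$. Lemma 3 now yields
\begin{equation}
H(F_0)\le\E\ln\det(M+M_1)+O(\eps\ell n). \label{almost}
\end{equation}

It remains to compare this determinant with $\Gamma$. On flat intervals only one quadrature of the noise is amplified, but its gain is the square of the power. To use this, observe that the form
\[
M(\psi_1+\psi_2)+\sum_{\rm flat}|\psi_1+V_J\psi_2|_J^2
\]
on pairs $(\psi_1,\psi_2)$ is nonnegative. Its diagonal blocks are $M+M_0$ and $M+M_2$, and its off-diagonal blocks are $M+M_1$. Taking the Schur complement gives
\[
\det(M+M_1)^2\le\det(M+M_0)\det(M+M_2).
\]

Put $\tilde Q(\psi)=Q(i\psi)$. By (\ref{interp}), (\ref{gs}) and (\ref{gf}),
\[
M_0\lesssim1\le M,\qquad M\lesssim1+Q,\qquad M_2\lesssim M+Q+\tilde Q .
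\]
The real determinant of a Hermitian form is the square of its complex determinant. Hence
\begin{align*}
4\ln\det(M+M_1)&\le\ln\detR M+\ln\detR(M+Q+\tilde Q)+O(\eps\ell n)\\
&\le\ln\detR(M+Q)+\ln\detR(M+\tilde Q)+O(\eps\ell n)\\
&\le2\ln\detR(1+Q)+O(\eps\ell n).
\end{align*}
The second line holds because $\detR(X+\tilde Q)/\detR X$ decreases as the positive form $X$ increases. In the third line we used $\detR(M+\tilde Q)=\detR(M+Q)$, which follows from $M(i\psi)=M(\psi)$. Substitution in (\ref{almost}) proves (\ref{upper}), and with it part (i) of the theorem.

\medskip
\textit{A single span.} By (\ref{crude}), only the lower bound in (ii) remains. A transmitter of unlimited bandwidth can cancel the nonlinear phase noise of the first span by switching rapidly between several levels. The cancellation is similar in spirit to that of twin waves \cite{twin}.

Put $a=\kappa^{\eps-1/2}$. For $j=1,\dots,D$ choose $\rho_j$ within $1$ of $ja$ such that $e^{i\rho_j^2}=(-1)^{j-1}$. The Lagrange coefficients $b_j=\prod_{i\ne j}\rho_i/(\rho_i-\rho_j)$ are bounded by $C$ and have signs $(-1)^{j-1}$. They satisfy $\sum_jb_j=1$ and $\sum_jb_j\rho_j^r=0$ for $0<r<D$.

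To send a complex symbol $X$ with $0<|X|\le ca$ in a cell, use the level $\rho_jX/|X|$ for the fraction $|X||b_j|/\rho_j$ of the time, and the level $0$ for the rest. Repeat this pattern with a short period. We have
\[
\big|f(x+w)-f(x)e^{2i\re(\bar xw)}\big|\le|w|+|x||w|^2 .
\]
As $w$ is continuous, $f(x+w)$ converges weakly, when the period tends to zero, to a function that differs from
\[
X\sum_jb_j\exp\big[2i\rho_j\re(\bar Xw)/|X|\big]
\]
by at most $|w|+Ca|w|^2$. The displayed function differs from $X$ by at most $Ca(a|w|)^D$. All these errors have mean square at most $C\kappa$.

Send independent symbols, uniform on the disc $|X|\le ca$, in the $n$ cells. The projection $\Pi$ has finite rank, so it turns this dominated weak convergence into convergence in mean square. On functions that are constant on cells, $A_1\Pi$ has an inverse of norm at most $C$. For a short enough period, the receiver can therefore estimate the symbols with total mean squared error at most $Cn\kappa$. Hence
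\[
I(x;u_1)\ge n\ln(a^2/\kappa)-Cn=(2-2\eps)\ell n-Cn ,
\]
which proves (ii).

\medskip
\textit{Discussion and conclusions.} For a filtered link with two or more dispersionless spans and weak Lorentzian amplifier noise, we have found the whole capacity curve to leading order. It follows Shannon's formula until the nonlinear phase is of order one and is flat from there on. In physical units, the capacity at unlimited power is
\[
(1+o(1))\,W\log_2\frac{1}{\gamma L_{\rm eff}N_0W}\quad\text{bits per second}.
\]
The unbounded growth of the per-sample capacity found in \cite{TDYT} thus does not carry over to this link. The question raised there about Pinsker's formula has a positive answer here: with the correlators of the input and the back-propagated output, its maximum over the power is the true capacity to leading order.

The result also bears on a familiar engineering estimate. Perturbation theory suggests an effective signal-to-noise ratio of order $P/(\kappa+P^3)$ without nonlinear compensation and $P/(\kappa+\kappa P^2)$ with it. The corresponding peak rates are $\frac23\ell$ and $\ell$, so ideal compensation is expected to gain about 50\% \cite{Ellis}. For the present link, no choice of power, modulation or decoding improves on the second rate at leading order.

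The assumptions matter. We used the Lorentzian wings of the noise twice, in (\ref{limiter}) and in the gain bound of Lemma 2. The theorem makes no claim about strictly band-limited noise, distributed amplification, or dispersion that acts simultaneously with the nonlinearity. The number of spans and the amplifier linewidth are held fixed, and we have not estimated $\kappa_0$ or the subleading term. On the other hand, the upper bound uses only two consecutive spans with their filters and amplifiers. By data processing, it holds for any longer link that contains such a pair, whatever precedes or follows it.

\end{document}
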